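\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Necessary and Sufficient Compactness Conditions for Sectorial
Sobolev Type Fractional Equations with Nonlocal Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the solvability of Sobolev type fractional nonlocal equations
of order $0<\alpha<1$ in Banach spaces. We assume sectorial bounds for
$R(\lambda)=(\lambda L-E)^{-1}$ and a compatibility condition on the operator $M$
of the nonlocal condition. Mild solutions then exist for all Carath\'eodory
nonlinearities growing at most linearly in the present and past states
if and only if $R(\lambda)$ is compact. When the source term is Lipschitz,
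the exact condition is compactness of $R(\lambda)LM^{-1}$, and it is necessary
even for bounded Lipschitz nonlocal terms. The main tool is a criterion for
Peano's theorem for Volterra equations with norm continuous, weakly singular,
operator valued kernels. For Lagrange problems with bounded convex control sets
and nonnegative, lower semicontinuous costs convex in the control, we obtain
optimal multi-integral controls under compactness conditions that are also
necessary for linear systems with constant control operators.
An example shows that the two solvability conditions differ.
\end{abstract}

\section{Introduction}

Fractional differential equations are a standard model for processes with memory.
In an equation of Sobolev type the time derivative acts on $Lu$, where $L$ is
a linear operator, as happens in models of seepage and of non-Newtonian flow.
Existence theorems for such equations usually rest on a compactness assumption,
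following Pazy's treatment of first order equations \cite{Pazy}.
For instance, Fe\v{c}kan, Wang and Zhou \cite{FWZ} take $L^{-1}$ compact.
Debbouche and Torres \cite{DT} introduced a nonlocal condition of
Riemann--Liouville type. Their main theorem gives a mild solution when
$\frac12<\alpha<1$, the operators $L^{-1}$ and $M^{-1}$ are compact,
$EL^{-1}$ generates a compact analytic semigroup, the source term is Lipschitz
on balls with linear growth, and the nonlocal term is Lipschitz and bounded.

Assumptions of this kind have been weakened for related problems.
Fan \cite{Fan} and Ponce \cite{Ponce} characterized the compactness of
fractional solution operators in terms of the resolvent.
Chang, Pereira and Ponce \cite{CPP17} did so for Sobolev type equations of order
between one and two, without requiring $L^{-1}$ to exist. Optimal controls were then
obtained in \cite{CPP19,CP19}, in the first paper without uniqueness of the state.
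In these works compactness is a sufficient condition for solving
the nonlinear problem. Necessity is classical for the equation $u'=f(t,u)$:
after Dieudonn\'e's example \cite{Dieudonne}, Godunov \cite{Godunov} proved that
Peano's theorem fails in every infinite dimensional Banach space
(see also \cite{HJ,Shkarin}). We know of no such converse for equations
with a general operator valued memory kernel.

Here we determine exactly which compactness is needed for the problem of \cite{DT},
\begin{equation}
\label{eq:1}
{}^{C}D^{\alpha}_{t}[Lu(t)]=Eu(t)+f(t,u(t)),
\end{equation}
\begin{equation}
\label{eq:2}
{}^{L}D^{1-\alpha}_{t}[Mu(0)]=u_{0}+h(t,u),
\end{equation}
where $0<\alpha<1$, $t\in J=[0,a]$, and ${}^{C}D$ and ${}^{L}D$ are the Caputo and
Riemann--Liouville derivatives. As in \cite{DT}, the system is understood
through its mild formulation. The term $h$ may depend on the whole trajectory,
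and a source $f(t,B_1(t)u,\ldots,B_r(t)u)$ is regarded as a function of $(t,u)$.
Under the resolvent hypotheses ($H_1$)--($H_2$) below, with
$R(\lambda)=(\lambda L-E)^{-1}$, we prove the following.
\begin{itemize}
\item A mild solution exists for all Carath\'eodory $f$ and $h$ with the
linear growth bounds ($F_1$)--($F_2$) if and only if $R(\lambda)$ is compact
(Theorem~\ref{thm:main}). Thus \cite[Theorem~1]{DT} holds for every $0<\alpha<1$
and without Lipschitz conditions, and the one remaining compactness assumption
cannot be weakened.
\item If $f$ also satisfies the Lipschitz condition ($F_3$), the exact condition
is the weaker one that $R(\lambda)LM^{-1}$ be compact. It is already necessary
for bounded Lipschitz $h$ depending on one value $u(t_0)$
(Theorem~\ref{thm:nonlocal}).
\end{itemize}
Both results use a criterion for general Volterra equations with a norm continuous,
weakly singular kernel $K(t,s)$. Such an equation is solvable for all bounded
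continuous nonlinearities if and only if there is no infinite sequence
$t_0>t_1>\cdots$ with every $K(t_{k-1},t_k)$ noncompact (Theorem~\ref{thm:volterra}).

The existence proofs use familiar tools, and the main novelty lies in the converses.
The use of a biorthogonal system on time intervals accumulating at the initial time
comes from Godunov \cite{Godunov}. For an operator valued kernel, however,
we have only approximate biorthogonality, and through the memory each interval
disturbs all later ones. Lemma~\ref{lem:none} overcomes these two difficulties.

Section~\ref{sec:2} contains the hypotheses and the solution operators.
The solvability criteria are proved in Section~\ref{sec:3}.
Section~\ref{sec:4} treats the Lagrange problem (Theorem~\ref{thm:control}),
and Section~\ref{sec:5} applies the results to a pseudoparabolic equation.

\section{Preliminaries}
\label{sec:2}

Let $X$, $Y$ and $V$ be complex Banach spaces, with the state space $V$
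continuously embedded in $X$. We write $\mathcal L(Y,V)$ for the bounded linear
operators, $\Omega=C(J,V)$, and $g_\beta(t)=t^{\beta-1}/\Gamma(\beta)$. Recall that
${}^{L}D^{\alpha}v=(g_{1-\alpha}*v)'$ and ${}^{C}D^{\alpha}v={}^{L}D^{\alpha}(v-v(0))$.
The linear operators $L$ and $E$ have domains in $X$ and values in $Y$,
and $M$ is an injective linear operator in $X$.
We assume that for some $q\in[0,1)$, some $C>0$ and some region
$$
\Sigma=\{\lambda:|\lambda|>r_0,\ |\arg\lambda|<\vartheta\},
\qquad r_0>0,\quad \alpha\pi/2<\vartheta<\alpha\pi,
$$
the following hold.
\begin{itemize}
\item[($H_1$)] For $\lambda\in\Sigma$, the operator $\lambda L-E$ maps
$D(L)\cap D(E)$ bijectively onto $Y$. Its inverse $R(\lambda)$ satisfies
$LR(\lambda)\in\mathcal L(Y)$ and
$\|R(\lambda)\|_{\mathcal L(Y,V)}\le C|\lambda|^{q-1}$.
\item[($H_2$)] $LM^{-1}\in\mathcal L(V,Y)$ and
$\|\lambda R(\lambda)LM^{-1}\|_{\mathcal L(V)}\le C$ on $\Sigma$. For each $v\in V$,
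$\lambda R(\lambda)LM^{-1}v\to M^{-1}v$ in $V$ as $\lambda\to\infty$ in $\Sigma$.
\end{itemize}
Compactness of $R(\lambda)$ always means compactness from $Y$ to $V$.
The identity $R(\lambda)=R(\mu)[I+(\mu-\lambda)LR(\lambda)]$ shows that $R$ is
holomorphic, and that it is compact at every point of $\Sigma$ if it is compact at one.

Fix $\theta\in(\pi/2,\vartheta/\alpha)$ and $\rho>r_0^{1/\alpha}$. Let $\Gamma_\rho$
be the boundary of $\{|z|>\rho,\ |\arg z|<\theta\}$, oriented upwards.
Put $S(0)=M^{-1}$ and, for $t>0$,
$$
P(t)=\frac1{2\pi i}\int_{\Gamma_\rho}e^{zt}R(z^\alpha)\,dz,\qquad
S(t)=\frac1{2\pi i}\int_{\Gamma_\rho}e^{zt}z^{\alpha-1}R(z^\alpha)LM^{-1}\,dz .
$$

\begin{lemma}
\label{lem:ops}
The operators $P(t)$ and $S(t)$ have the following properties.
\begin{itemize}
\item[(a)] They are real analytic in $t>0$ in operator norm, with
$\|P(t)\|\le C't^{\alpha(1-q)-1}e^{2\rho t}$ and $\|S(t)\|\le C'e^{2\rho t}$.
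Their Laplace transforms at $\zeta>2\rho$ are $R(\zeta^\alpha)$ and
$\zeta^{\alpha-1}R(\zeta^\alpha)LM^{-1}$.
\item[(b)] $S(\cdot)v$ is continuous on $[0,\infty)$ for every $v\in V$.
\item[(c)] Let $\mathcal B$ be a bounded operator from a Banach space into $Y$.
If $R(\lambda)\mathcal B$ is compact for all $\lambda\in\Sigma$, then $P(t)\mathcal B$
is compact for all $t>0$. Otherwise $P(t)\mathcal B$ is compact for at most
countably many $t$. The same alternative relates $R(\lambda)LM^{-1}$ to $S(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Both integrands have the form $e^{zt}F(z)$ with $\|F(z)\|\le C|z|^{-\nu}$,
where $\nu=\alpha(1-q)$ or $\nu=1$. The integrals converge locally uniformly for
$|\arg t|<\theta-\pi/2$, which gives analyticity. By Cauchy's theorem we may
integrate over $\Gamma_{\rho+1/t}$. There $\|F\|\le Ct^\nu$ and
$$
\int|e^{zt}|\,|dz|\le2\pi(\rho+1/t)e^{1+\rho t}+\frac{2}{t|\cos\theta|},
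$$
which gives the bounds. By Fubini's theorem and Cauchy's formula, the Laplace
transform equals $\frac1{2\pi i}\int_{\Gamma_\rho}(\zeta-z)^{-1}F(z)\,dz=F(\zeta)$.

(b) For $t<1/\rho$, integrate over $\Gamma_{1/t}$ and rescale.
With $\lambda=(z/t)^\alpha$,
$$
S(t)v-M^{-1}v=\frac1{2\pi i}\int_{\Gamma_1}\frac{e^z}{z}
\bigl[\lambda R(\lambda)LM^{-1}v-M^{-1}v\bigr]dz .
$$
This tends to $0$ as $t\downarrow0$ by ($H_2$) and dominated convergence.

(c) Work modulo the closed subspace of compact operators.
If $R(\cdot)\mathcal B$ vanishes in the quotient, so does $P(\cdot)\mathcal B$.
If $P(\cdot)\mathcal B$ has uncountably many zeros there, it vanishes identically
by analyticity. Then so does its Laplace transform, and $R(\cdot)\mathcal B$
vanishes on the connected set $\Sigma$. The argument for $S$ is the same.
\end{proof}

\begin{definition}[Cf.\ \cite{DT}]
\label{def:mild}
Let $u_0,v_0\in V$. A mild solution of \eqref{eq:1}--\eqref{eq:2} on $J$
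is a function $u\in\Omega$ such that, for all $t\in J$,
\begin{equation}
\label{eq:mild}
u(t)=S(t)\Bigl[v_0+\int_0^tg_{1-\alpha}(t-s)[u_0+h(s,u)]\,ds\Bigr]
+\int_0^tP(t-s)f(s,u(s))\,ds .
\end{equation}
If $h(s,u)$ depends only on $s$ and $u(s)$, a local mild solution is a
continuous solution of \eqref{eq:mild} on some interval $[0,b]$ with $0<b\le a$.
\end{definition}

\begin{remark}
\label{rem:DT}
In \cite{DT}, $A=EL^{-1}$ generates a bounded compact analytic semigroup,
$A$ is invertible, and $V=X_q=D((-A)^q)$. The estimates there use $L^{-1}$ and
$LM^{-1}$ as bounded operators on $X_q$. In that setting
$R(\lambda)=L^{-1}(\lambda-A)^{-1}$. Choose $\vartheta<\pi/2$.
Then $\lambda(\lambda-A)^{-1}$ is bounded on $\Sigma$ and tends strongly to $I$,
both on $Y$ and on $X_q$. This gives ($H_2$) and, by the moment inequality, ($H_1$).
Analyticity of the semigroup is not needed. Since $A$ has compact resolvent and $q<1$,
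$R(\lambda)$ is compact. Comparing Laplace transforms (see \cite{FWZ,ZJ}) gives
$P(t)=t^{\alpha-1}T_\alpha(t)$ and $S(t)=S_\alpha(t)LM^{-1}$ in the notation of \cite{DT},
so the two definitions of mild solution agree.

In \cite{DT} the operator $A$ is also bounded. Read literally, this and the
compactness of the semigroup force $\dim Y<\infty$.
Hypotheses ($H_1$)--($H_2$) carry no such restriction.
\end{remark}

\begin{definition}
A \emph{weakly singular kernel} of exponent $\beta\in(0,1]$ is a function
$K(t,s)=(t-s)^{\beta-1}H(t,s)$, $0\le s<t\le a$, where $H$ takes values in
$\mathcal L(Y,V)$ and is norm continuous on $\{0\le s\le t\le a\}$.
A \emph{descending chain} for $K$ is an infinite sequence $t_0>t_1>\cdots$ in $J$
such that none of the operators $K(t_{k-1},t_k)$ is compact.
\end{definition}

\begin{lemma}
\label{lem:kernel}
Let $K$ have exponent $\beta$, and let $0\le\mu\in L^p(J)$ with $1/\beta<p<\infty$.
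The functions $t\mapsto\int_0^tK(t,s)y(s)\,ds$, with $y$ strongly measurable and
$\|y\|\le\mu$, form a bounded equicontinuous subset of $\Omega$. Moreover,
$$
\lim_{N\to\infty}\ \sup_{t\in J}\int_0^t\|K(t,s)\|\,\mu(s)\,e^{-N(t-s)}\,ds=0 .
$$
\end{lemma}

\begin{proof}
Since $s^{\beta-1}\in L^{p'}(J)$, boundedness and the limit follow from
H\"older's inequality. The kernel $\min\{1,(t-s)/\delta\}K(t,s)$ is uniformly
continuous, so equicontinuity is clear for it. Using it in place of $K$ changes each
function by at most $\|H\|_\infty\|\mu\|_p\|s^{\beta-1}\|_{L^{p'}(0,\delta)}$,
which tends to $0$ with $\delta$.
\end{proof}

We denote by $\kappa$ the Kuratowski measure of noncompactness
and use three published results.

\begin{lemma}[See \cite{Heinz,LS,Monch}]
\label{lem:cited}
The following hold in any Banach space.
\begin{itemize}
\item[(a)] (Heinz) If the functions $y_n$ are strongly measurable and
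$\|y_n\|\le\mu\in L^1(0,t)$, then $s\mapsto\kappa(\{y_n(s)\}_n)$ is integrable and
$\kappa(\{\int_0^ty_n\}_n)\le2\int_0^t\kappa(\{y_n(s)\}_n)\,ds$.
\item[(b)] (M\"onch) Let $B$ be closed and convex with $0\in B$, and let
$\mathcal P:B\to B$ be continuous. If every countable $D\subset B$ with
$D\subset\overline{\mathrm{co}}(\{0\}\cup\mathcal PD)$ is relatively compact,
then $\mathcal P$ has a fixed point.
\item[(c)] (Lin--Sternfeld) A convex set $\mathcal C$ that is not totally bounded
admits a Lipschitz map $F:\mathcal C\to\mathcal C$ with
$\inf_{z\in\mathcal C}\|F(z)-z\|>0$.
\end{itemize}
\end{lemma}

\section{Main results}
\label{sec:3}

A map is called Carath\'eodory if it is strongly measurable in $t$ and,
for almost every $t$, continuous in its second variable.
In the following assumptions $p_1$ and $p_2$ are finite, and the inequalities
hold for all $t$ outside a null set.
\begin{itemize}
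\item[($F_1$)] $f:J\times V\to Y$ is Carath\'eodory and
$\|f(t,v)\|\le\mu_1(t)(1+\|v\|)$, where $\mu_1\in L^{p_1}(J)$ and $p_1\alpha(1-q)>1$.
\item[($F_2$)] $h:J\times\Omega\to V$ is Carath\'eodory and
$\|h(t,u)\|\le\mu_2(t)(1+\max_{s\le t}\|u(s)\|)$, where $\mu_2\in L^{p_2}(J)$
and $p_2(1-\alpha)>1$.
\item[($F_3$)] For each ball of $V$ there is $m\in L^{p_1}(J)$ such that
$\|f(t,v)-f(t,v')\|\le m(t)\|v-v'\|$ on that ball.
\end{itemize}
The nonlinearities of \cite[Theorem~1]{DT} satisfy ($F_1$)--($F_2$) with constant
$\mu_1$ and $\mu_2$, whether $h$ is read as a function of $u(t)$ or of the whole
trajectory. By Remark~\ref{rem:DT}, that theorem is therefore contained in the
implication (i)$\Rightarrow$(ii) below.

\begin{theorem}
\label{thm:main}
Let $0<\alpha<1$, assume ($H_1$)--($H_2$), and fix $u_0,v_0\in V$.
The following are equivalent.
\begin{itemize}
\item[(i)] $R(\lambda):Y\to V$ is compact for some $\lambda\in\Sigma$.
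\item[(ii)] System \eqref{eq:1}--\eqref{eq:2} has a mild solution on $J$
for all $f$ and $h$ satisfying ($F_1$)--($F_2$).
\item[(iii)] For $h=0$ and every bounded continuous $f:J\times V\to Y$,
the system has a local mild solution.
\end{itemize}
\end{theorem}

We deduce this from a criterion for the Volterra equation
\begin{equation}
\label{eq:volterra}
u(t)=x(t)+\int_0^tK(t,s)f(s,u(s))\,ds .
\end{equation}

\begin{theorem}
\label{thm:volterra}
Let $Y$ and $V$ be any real or complex Banach spaces, let $K$ be a weakly singular
kernel of exponent $\beta$, and fix $x\in\Omega$. The following are equivalent.
\begin{itemize}
\item[(i)] $K$ has no descending chain.
\item[(ii)] Equation \eqref{eq:volterra} has a solution in $\Omega$ for every
Carath\'eodory $f$ with $\|f(t,v)\|\le\mu(t)(1+\|v\|)$, where $\mu\in L^p(J)$ and $p\beta>1$.
\item[(iii)] Equation \eqref{eq:volterra} has a solution in $\Omega$ for every
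bounded continuous $f:J\times V\to Y$.
\end{itemize}
\end{theorem}

The proofs rest on three lemmas. The first gives existence.

\begin{lemma}
\label{lem:fixed}
Let $K_1$ and $K_2$ be weakly singular kernels of exponents $\beta_1$ and $\beta_2$,
with values in $\mathcal L(Y,V)$ and $\mathcal L(V)$. Let $f$ and $h$ satisfy
($F_1$)--($F_2$), with the conditions on $p_i$ replaced by $p_i\beta_i>1$.
For $x\in\Omega$ put
\begin{equation}
\label{eq:P}
(\mathcal Pu)(t)=x(t)+\int_0^tK_1(t,s)f(s,u(s))\,ds+\int_0^tK_2(t,s)h(s,u)\,ds .
\end{equation}
Assume both of the following:
\begin{itemize}
\item[(a)] either $h=0$, or all values of $K_2$ are compact;
\item[(b)] either $K_1$ has no descending chain, or ($F_3$) holds.
\end{itemize}
Then $\mathcal P$ has a fixed point in $\Omega$. Moreover, every sequence with
$u_n-\mathcal Pu_n\to0$ in $\Omega$ has a subsequence converging to a fixed point.
\end{lemma}

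\begin{proof}
By Lemma~\ref{lem:kernel}, $\mathcal P$ maps bounded sets to bounded equicontinuous
sets. It is continuous, by dominated convergence in $L^{p_i}$ and H\"older's inequality.
Let $\|u\|_N=\max_Je^{-Nt}\|u(t)\|$. Since
$1+\max_{[0,s]}\|u\|\le e^{Ns}(1+\|u\|_N)$, Lemma~\ref{lem:kernel} gives, for large $N$,
\begin{equation}
\label{eq:apriori}
\|\mathcal Pu\|_N\le\|x\|_\infty+\tfrac12(1+\|u\|_N).
\end{equation}

For $D\subset\Omega$ write $D(t)=\{u(t):u\in D\}$ and $\kappa_D(t)=\kappa(D(t))$.
We claim that a countable, bounded, equicontinuous set $D$ with
$\kappa_D\le\kappa_{\mathcal PD}$ on $J$ is relatively compact.
The function $\kappa_D$ is continuous. By (a) and Lemma~\ref{lem:cited}(a),
\begin{equation}
\label{eq:kappa}
\kappa_D(t)\le2\int_0^t\kappa\bigl(K_1(t,s)f(s,D(s))\bigr)\,ds .
\end{equation}
Under ($F_3$) the integrand is at most $\|K_1(t,s)\|m(s)\kappa_D(s)$.
Lemma~\ref{lem:kernel} then gives $\|\kappa_D\|_{N'}\le\frac12\|\kappa_D\|_{N'}$
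for large $N'$, so $\kappa_D=0$.

Suppose instead that $K_1$ has no descending chain, and that $\kappa_D(t_0)>0$.
For $t=t_0$ the integrand in \eqref{eq:kappa} is positive on a set of positive measure.
Choose $t_1<t_0$ in this set such that $f(t_1,\cdot)$ is continuous and bounded on
bounded sets. Then $K_1(t_0,t_1)$ is not compact and $\kappa_D(t_1)>0$.
Repeating this step produces a descending chain, which is impossible.
So $\kappa_D=0$ in both cases, and the claim follows from the Arzel\`a--Ascoli theorem.

By \eqref{eq:apriori}, $\mathcal P$ preserves the ball
$\{\|u\|_N\le2\|x\|_\infty+1\}$. A countable subset $D$ of this ball with
$D\subset\overline{\mathrm{co}}(\{0\}\cup\mathcal PD)$ satisfies the hypotheses of
the claim, so Lemma~\ref{lem:cited}(b) gives a fixed point.
If $u_n-\mathcal Pu_n\to0$, then $D=\{u_n\}$ is bounded by \eqref{eq:apriori}.
It is therefore equicontinuous, and $\kappa_D\le\kappa_{\mathcal PD}$.
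The claim and the continuity of $\mathcal P$ finish the proof.
\end{proof}

In Lemmas~\ref{lem:bio}--\ref{lem:lip} all spaces are regarded as real.
The next lemma is a simultaneous, approximate form of Johnson's observation
\cite{Johnson} that the inclusion $\ell^1\to\ell^\infty$ factors through every
noncompact operator.

\begin{lemma}
\label{lem:bio}
Let $T_k\in\mathcal L(Y,V)$, $k\ge1$, be noncompact. There are constants $C_k$,
depending only on $T_k$, with the following property. Let
$\mathcal H\subset\mathcal L(Y,V)$ be norm compact, and let $\tau_{k,n}^{j,m}>0$
be given for $k,j\ge1$ and $n,m\ge0$. Then there are $y_{k,n}\in Y$ and
$\phi_{k,n}\in V^*$ such that
$$
\|y_{k,n}\|\le1,\qquad\|\phi_{k,n}\|\le C_k,\qquad\phi_{k,n}(T_ky_{k,n})=1,
$$
$$
|\phi_{k,n}(Hy_{j,m})|\le\tau_{k,n}^{j,m}
\qquad\text{for }H\in\mathcal H\text{ and }(k,n)\ne(j,m).
$$
\end{lemma}

\begin{proof}
For each $k$ choose $d_k>0$ and a sequence in the unit ball of $Y$ whose images under
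$T_k$ are at mutual distance at least $d_k$. Put $C_k=8/d_k$.
Enumerate the pairs $(k,n)$ and proceed by induction.
At the step for $(k,n)$, let $\tau>0$ be smaller than the finitely many tolerances
that link it, in either order, to earlier pairs $(j,m)$. The sets
$$
\mathcal A=\{Hy_{j,m}\}\subset V,\qquad\mathcal A'=\{\phi_{j,m}\circ H\}\subset Y^*,
$$
where $H\in\mathcal H$ and $(j,m)$ is an earlier pair, are norm compact.
Let $V_0$ be the span of a finite $\tau/C_k$-net of $\mathcal A$.
Pass to a subsequence $(v_i)$ of the sequence chosen for $T_k$ such that
$|y^*(v_i-v_1)|\le\tau$ for all $i$ and all $y^*$ in a finite $\tau/2$-net of $\mathcal A'$.

For some $i$ we have $\operatorname{dist}(T_k(v_i-v_1),V_0)\ge d_k/4$.
Otherwise these vectors would lie within $d_k/4$ of a bounded sequence in $V_0$.
Two terms of that sequence are less than $d_k/2$ apart, which contradicts the
separation. For such an $i$ put $y_{k,n}=(v_i-v_1)/2$.
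Then $|y^*(y_{k,n})|\le\tau$ for all $y^*\in\mathcal A'$.
The Hahn--Banach theorem gives $\phi_{k,n}$ of norm at most $C_k$ that vanishes
on $V_0$ and equals $1$ at $T_ky_{k,n}$. It satisfies $|\phi_{k,n}|\le\tau$ on $\mathcal A$.
\end{proof}

For a real sequence $z=(z_n)_{n\ge0}$, let $|z|_1$ and $|z|_\infty$ be the usual norms
and put $|z|_*=\sum_n2^{-n}|z_n|$. The unit vectors are denoted by $e_n$.

\begin{lemma}
\label{lem:none}
Let the weakly singular kernel $K$ have a descending chain with limit $t_*$,
and let $x\in\Omega$. There is a bounded continuous $f:J\times V\to Y$ such that
\eqref{eq:volterra} has no continuous solution on $[0,b]$ for any $b\in(t_*,a]$.
\end{lemma}

\begin{proof}
We construct $f$ so that any solution records a number $w_k\in(0,2]$ near each
point $t_k$ of the chain, with $w_k\le\frac5{16}w_{k+1}$ for all large $k$.
No such sequence exists.

\emph{Step 1: choice of parameters.}
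Put $\eta=0.01$ and $T_k=K(t_{k-1},t_k)$, and take $C_k$ from Lemma~\ref{lem:bio}.
By continuity there are disjoint intervals $I_k=[t_k-r_k,t_k+r_k]\subset(t_*,a)$,
$k\ge1$, with $r_k>0$ and
\begin{equation}
\label{eq:diag}
C_{k+1}\|K(t,s)-T_{k+1}\|\le\eta\qquad(t\in I_k,\ s\in I_{k+1}).
\end{equation}
Let $I_k^-$ and $I_k^+$ be the left and right halves of $I_k$. Let $b_k^\pm$ be the
tent function of height $2/r_k$ supported on $I_k^\pm$, so that $\int b_k^\pm=1$.
Put $\varepsilon_k=r_k^2$.

Apply Lemma~\ref{lem:bio} with $\mathcal H$ equal to the range of $H$.
Choose the tolerances so small that, for $j\ge k$, $(j,m)\ne(k+1,n)$, $t\in I_k$,
$s\in I_j$ and $s<t$,
\begin{equation}
\label{eq:off}
\frac{\varepsilon_j}{\varepsilon_{k+1}}\,|\phi_{k+1,n}(K(t,s)y_{j,m})|\le
\begin{cases}
\eta\,2^{-m}\,16^{k-j},&j>k,\\[2pt]
\eta\,2^{-m}\,\dfrac{r_k}{2}\,\beta a^{-\beta}(t-s)^{\beta-1},&j=k.
\end{cases}
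\end{equation}
For $j>k$ this is possible because $t-s\ge\operatorname{dist}(I_k,I_{k+1})>0$.

\emph{Step 2: definition of $f$.}
Define $\gamma:(0,\infty)\to\ell^1$ by $\gamma(2^{-n})=e_n$, by affine interpolation
between consecutive points $2^{-n}$, and by $\gamma(w)=e_0$ for $w\ge1$.
Then $\gamma$ is continuous, its values are probability vectors, and
\begin{equation}
\label{eq:gamma}
|\gamma(w)|_*=\min\{w,1\}.
\end{equation}
Take continuous functions $\chi^\pm:[0,\infty)\to[0,1]$ with
$$
\chi^-=0\text{ on }[0,0.05],\quad\chi^-=1\text{ on }[0.1,\infty),\qquad
\chi^+=1\text{ on }[0,0.2],\quad\chi^+=0\text{ on }[0.25,\infty).
$$
For $t\in I_k$ and $v\in V$ let
$z=\bigl(\varepsilon_{k+1}^{-1}\phi_{k+1,n}(v-x(t))\bigr)_{n\ge0}\in\ell^\infty$, and set
$$
c_k(t,v)=b_k^-(t)\,\chi^-(|z|_\infty)\,\gamma\bigl(\tfrac14|z|_*\bigr)
+b_k^+(t)\,\chi^+(|z|_\infty)\,e_0,
\qquad
f(t,v)=\varepsilon_k\sum_{m\ge0}c_{k,m}(t,v)\,y_{k,m}.
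$$
The first term of $c_k$ is taken to be $0$ when $z=0$. Put $f(t,v)=0$ for
$t\notin\bigcup_kI_k$.

Since $|z|_*>0$ for $z\ne0$ and $\chi^-$ vanishes near $0$, the map $c_k$ is continuous
into $\ell^1$. It is nonnegative, vanishes at the endpoints of $I_k$, and satisfies
$|c_k|_1\le2/r_k$. Hence $\|f\|\le2r_k$ on $I_k\times V$. As $r_k\to0$,
the function $f$ is bounded and continuous on $J\times V$.

\emph{Step 3: estimates along a solution.}
Suppose that $u$ is a continuous solution on $[0,b]$, $b>t_*$.
Choose $k_0$ with $I_{k_0}\subset[0,b]$; from now on $k\ge k_0$.
For $t\in I_k$, let $z_k(t)$ be the vector $z$ of Step~2 for $v=u(t)$. Put
$$
\xi_k=\int_{I_k}c_k(s,u(s))\,ds,\qquad w_k=|\xi_k|_*,\qquad
\delta_k=\sum_{j>k}16^{k-j}w_j,
$$
$$
\sigma_k(t)=\frac{r_k}2\max_{s\in I_k,\ s\le t}|c_k(s,u(s))|_*,\qquad
\bar z_k=\max_{t\in I_k^-}|z_k(t)|_* .
$$
Then $\xi_k\ge0$, $w_k\le|\xi_k|_1\le2$, $\delta_k\le1$ and $\sigma_k\le1$.
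By \eqref{eq:gamma}, also $\sigma_k\le\bar z_k/4$ on $I_k^-$.
Applying $\phi_{k+1,n}$ to \eqref{eq:volterra} gives, for $t\in I_k$,
$$
z_{k,n}(t)=\sum_{j\ge k}\sum_{m\ge0}\frac{\varepsilon_j}{\varepsilon_{k+1}}
\int_{I_j\cap[0,t]}c_{j,m}(s,u(s))\,\phi_{k+1,n}(K(t,s)y_{j,m})\,ds .
$$
By \eqref{eq:diag}, the term $(j,m)=(k+1,n)$ differs from $\xi_{k+1,n}$ by at most
$\eta\,\xi_{k+1,n}$. By \eqref{eq:off}, the other terms with $j>k$ contribute at most
$\eta\delta_k$, and those with $j=k$ at most $\eta\sigma_k(t)$. Thus
$$
|z_{k,n}(t)-\xi_{k+1,n}|\le\eta\bigl(\xi_{k+1,n}+\delta_k+\sigma_k(t)\bigr).
$$
Taking the supremum over $n$, or summing with the weights $2^{-n}$, we obtain
\begin{align}
|z_k(t)-\xi_{k+1}|_\infty&\le0.04&&(t\in I_k),\label{eq:sup}\\
\bigl|\,|z_k(t)|_*-w_{k+1}\bigr|&\le\eta\bigl(w_{k+1}+2\delta_k+\tfrac12\bar z_k\bigr)
&&(t\in I_k^-).\label{eq:star}
\end{align}
By \eqref{eq:sup}, each $k$ falls into one of two cases.
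\begin{itemize}
\item[(A)] $|\xi_{k+1}|_\infty\le0.15$. Then $\chi^+(|z_k|_\infty)=1$ on $I_k$,
so $\xi_{k,0}\ge1$.
\item[(B)] $|\xi_{k+1}|_\infty>0.15$. Then $\chi^-(|z_k|_\infty)=1$ on $I_k$,
so $\xi_k$ dominates, coordinatewise, the probability vector
$\int_{I_k^-}b_k^-(s)\,\gamma(\frac14|z_k(s)|_*)\,ds$.
\end{itemize}
In both cases $w_k>0$.

\emph{Step 4: control of the memory.}
Call $k$ \emph{good} if $w_j\le8^{j-k}w_k$ for all $j\ge k$.
The positive sequence $8^{-j}w_j$ tends to zero, so it attains a maximum on each
tail. Hence there are arbitrarily large good indices.

Suppose that $k+1$ is good. Then
$\delta_k\le\sum_{i\ge1}16^{-i}8^{i-1}w_{k+1}=w_{k+1}/8$.
Taking the maximum over $I_k^-$ in \eqref{eq:star} gives $\bar z_k\le2w_{k+1}$.
The right side of \eqref{eq:star} is therefore at most $w_{k+1}/4$, and
\begin{equation}
\label{eq:window}
\tfrac3{16}w_{k+1}\le\tfrac14|z_k(t)|_*\le\tfrac5{16}w_{k+1}\qquad(t\in I_k^-).
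\end{equation}
We claim that
\begin{equation}
\label{eq:good}
|\xi_k|_\infty\ge\tfrac13\qquad\text{and}\qquad w_k\ge\tfrac18w_{k+1}.
\end{equation}
In case (A) this holds because $\xi_{k,0}\ge1$ and $w_{k+1}\le2$.
Consider case (B). The two bounds in \eqref{eq:window} have ratio less than $2$,
so at most one point $2^{-n}$ lies between them. The probability vector in (B)
is therefore supported on at most three indices, which gives the first inequality.
The second follows from \eqref{eq:gamma} and \eqref{eq:window}.

The second inequality in \eqref{eq:good} shows that $k$ is good.
By downward induction every $k\ge k_0$ is good, so \eqref{eq:window} and
\eqref{eq:good} hold for all $k\ge k_0$.

\emph{Step 5: the contradiction.}
By \eqref{eq:good} for $k+1$ and \eqref{eq:sup}, we have $|z_k|_\infty>0.25$ on $I_k$.
So the second term of $c_k$ vanishes along $u$. Now \eqref{eq:gamma} and
\eqref{eq:window} give $w_k\le\frac5{16}w_{k+1}$ for every $k\ge k_0$.
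Hence $w_{k_0}\le2(5/16)^i$ for all $i$, which contradicts $w_{k_0}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volterra}]
Lemma~\ref{lem:fixed} with $h=0$ gives (i)$\Rightarrow$(ii), and
(ii)$\Rightarrow$(iii) is immediate. Lemma~\ref{lem:none} gives (iii)$\Rightarrow$(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Mild solutions are the fixed points of \eqref{eq:P} with
\begin{equation}
\label{eq:data}
x(t)=S(t)[v_0+g_{2-\alpha}(t)u_0],\quad K_1(t,s)=P(t-s),\quad
K_2(t,s)=g_{1-\alpha}(t-s)S(t).
\end{equation}
By Lemma~\ref{lem:ops}, $x\in\Omega$. Choose $\beta_1\in(1/p_1,\alpha(1-q))$ and
$\beta_2\in(1/p_2,1-\alpha)$. The function $(t-s)^{1-\beta_i}K_i(t,s)$ is norm
continuous for $s<t$ and tends uniformly to $0$ as $t-s\to0$.
So $K_i$ is weakly singular of exponent $\beta_i$.

If (i) holds, then $R(\lambda)$ and $R(\lambda)LM^{-1}$ are compact throughout $\Sigma$.
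By Lemma~\ref{lem:ops}(c) both kernels have compact values, and Lemma~\ref{lem:fixed}
gives (ii). Clearly (ii) implies (iii).

If (i) fails, Lemma~\ref{lem:ops}(c) provides $s_j\in(0,2^{-j-1}a)$, $j\ge0$,
with $P(s_j)$ noncompact. Then $t_k=\sum_{j\ge k}s_j$ is a descending chain for $K_1$
with limit $0$. By Lemma~\ref{lem:none}, (iii) fails.
\end{proof}

When $f$ is Lipschitz, only the nonlocal term requires compactness.

\begin{theorem}
\label{thm:nonlocal}
Let $0<\alpha<1$, assume ($H_1$)--($H_2$), and fix $u_0,v_0\in V$.
The following are equivalent.
\begin{itemize}
\item[(i)] $R(\lambda)LM^{-1}:V\to V$ is compact for every $\lambda\in\Sigma$.
\item[(ii)] System \eqref{eq:1}--\eqref{eq:2} has a mild solution on $J$
for all $f$ and $h$ satisfying ($F_1$)--($F_3$).
\item[(iii)] The system has a mild solution on $J$ whenever $f=0$ and
$h(t,u)=\tilde h(u(t_0))$, with $t_0\in J$ and $\tilde h:V\to V$ bounded and Lipschitz.
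\item[(iv)] The system has a local mild solution whenever $f=0$ and
$h(t,u)=\tilde h(t,u(t))$, with $\tilde h:J\times V\to V$ bounded and continuous.
\end{itemize}
\end{theorem}

For (iii) we need an operator form of the Lin--Sternfeld theorem.

\begin{lemma}
\label{lem:lip}
If $T\in\mathcal L(V)$ is not compact, there is a bounded Lipschitz map
$\psi:V\to V$ such that $\psi(Ty)\ne y$ for all $y\in V$.
\end{lemma}

\begin{proof}
The convex set $\mathcal C=\{z\in\ell^\infty:z\ge0,\ |z|_1\le1\}$ is not totally
bounded for $|\cdot|_\infty$. By Lemma~\ref{lem:cited}(c) there are $d>0$ and
a map $F:\mathcal C\to\mathcal C$, Lipschitz for this norm, with $|F(z)-z|_\infty\ge2d$.

For $z\in\ell^\infty$ let $s(z)$ be the least $s\ge0$ with $\sum_n(z_n-s)_+\le1$.
The function $s(\cdot)$ is $1$-Lipschitz, so $\pi(z)=((z_n-s(z))_+)_n$ is a Lipschitz
retraction of $\ell^\infty$ onto $\mathcal C$. Define $G:\ell^\infty\to\mathcal C$ by
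$G(z)_n=(F(\pi(z))_n-d)_+$. Each $G(z)$ has at most $1/d$ nonzero coordinates.
Hence, for some $\Lambda>0$,
$$
|G(z)-G(z')|_1\le\Lambda|z-z'|_\infty\quad(z,z'\in\ell^\infty),\qquad
|G(z)-z|_\infty\ge d\quad(z\in\mathcal C).
$$
Apply Lemma~\ref{lem:bio} with $Y=V$, all $T_k=T$, $\mathcal H=\{T\}$ and all tolerances
equal to $d/(2\Lambda)$. Define bounded operators $\Psi:\ell^1\to V$ and
$\Phi:V\to\ell^\infty$ by $\Psi z=\sum_nz_ny_{1,n}$ and $\Phi v=(\phi_{1,n}(v))_n$.
Then $|\Phi T\Psi z-z|_\infty\le d/(2\Lambda)$ for $z\in\mathcal C$.

The map $\psi=\Psi\circ G\circ\Phi$ is bounded and Lipschitz. Suppose that $y=\psi(Ty)$,
and put $z=G(\Phi Ty)\in\mathcal C$. Then $y=\Psi z$, so
$d\le|G(z)-z|_\infty=|G(z)-G(\Phi T\Psi z)|_\infty\le d/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlocal}]
We use the notation \eqref{eq:data}. Under (i), $K_2$ has compact values by
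Lemma~\ref{lem:ops}(c), and Lemma~\ref{lem:fixed} gives (ii).
Statements (iii) and (iv) follow from (ii).

Suppose that (i) fails. By Lemma~\ref{lem:ops}(c) there is a strictly decreasing
sequence $t_k\to0$ in $J$ with every $S(t_k)$ noncompact. It is a descending chain
for $K_2$, so Lemma~\ref{lem:none} shows that (iv) fails.
Next take $\psi$ from Lemma~\ref{lem:lip} for $T=g_{2-\alpha}(t_0)S(t_0)$, and put
$\tilde h(v)=\psi(v-x(t_0))$. If $u$ were a mild solution and $y=\tilde h(u(t_0))$,
then \eqref{eq:mild} would give $u(t_0)=x(t_0)+Ty$, and hence $y=\psi(Ty)$.
So (iii) fails as well.
\end{proof}

\begin{remark}
The counterexamples depend on the data $u_0$ and $v_0$. Those given by
Lemma~\ref{lem:none} also depend on $t$, and we do not claim that they are
uniformly continuous.
\end{remark}

\section{Optimal multi-integral controls}
\label{sec:4}

Let $Z$ be a separable reflexive Banach space and
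$\mathcal B_1,\ldots,\mathcal B_l\in L^\infty(J,\mathcal L(Z,Y))$.
Let $\omega$ be a measurable multifunction on $J$ whose values are nonempty closed
convex subsets of a fixed ball of $Z$. The set $U_{ad}$ consists of the measurable
$\mathfrak u=(\mathfrak u_1,\ldots,\mathfrak u_l)$ with $\mathfrak u_j(t)\in\omega(t)$
almost everywhere. It is nonempty by measurable selection. It is bounded, closed and
convex in $L^2(J,Z^l)$, and hence weakly sequentially compact.
Following \cite{DT}, we couple \eqref{eq:2} with
$$
{}^{C}D^{\alpha}_{t}[Lu(t)]=Eu(t)+f(t,u(t))
+\int_0^t\sum_{j=1}^l\mathcal B_j(s)\mathfrak u_j(s)\,ds .
$$
A pair $(u,\mathfrak u)\in\Omega\times U_{ad}$ is \emph{admissible} if
$u=\mathcal Pu+\Upsilon\mathfrak u$. Here $\mathcal P$ is given by \eqref{eq:P} and
\eqref{eq:data}, and
$$
(\Upsilon\mathfrak u)(t)=\int_0^tP(t-s)\int_0^s\sum_{j=1}^l
\mathcal B_j(\tau)\mathfrak u_j(\tau)\,d\tau\,ds .
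$$
One control may have several states. The Lagrange problem is
\begin{equation}
\label{LP}
\tag{$LP$}
\text{minimize}\quad\mathcal J(u,\mathfrak u)=\int_0^a\mathcal I(t,u(t),\mathfrak u(t))\,dt
\quad\text{over all admissible pairs.}
\end{equation}
We use two further assumptions.
\begin{itemize}
\item[($F_4$)] $\mathcal I:J\times V\times Z^l\to[0,\infty]$ is Borel measurable.
For almost every $t$, it is convex in the control and jointly sequentially lower
semicontinuous for the norm topology of $V$ and the weak topology of $Z^l$.
\item[($F_5$)] For almost every $t$, the operators $R(\lambda)\mathcal B_j(t)$
are compact for all $\lambda\in\Sigma$ and all $j$.
\end{itemize}

\begin{theorem}
\label{thm:control}
Let $0<\alpha<1$ and assume ($H_1$), ($H_2$), ($F_1$), ($F_2$) and ($F_4$).
Problem \eqref{LP} has an optimal pair in each of the following cases:
\begin{itemize}
\item[(a)] $R(\lambda)$ is compact;
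\item[(b)] ($F_3$) and ($F_5$) hold, and either $h=0$ or $R(\lambda)LM^{-1}$ is compact
for all $\lambda\in\Sigma$.
\end{itemize}
Conversely, let $f=0$ and $h=0$, and let the $\mathcal B_j$ be independent of $t$.
If ($F_5$) fails, then there are $\omega$ as above and $\mathcal I$ satisfying ($F_4$)
for which \eqref{LP} has no optimal pair.
\end{theorem}

\begin{proof}
In both cases ($F_5$) holds and Lemma~\ref{lem:fixed} applies. Replacing $x$ by
$x+\Upsilon\mathfrak u$ in that lemma shows that every control has a state.
The linear map $\Upsilon:L^2(J,Z^l)\to\Omega$ is bounded, and $\Upsilon U_{ad}$ is
equicontinuous by Lemma~\ref{lem:kernel}. By Fubini's theorem,
$$
(\Upsilon\mathfrak u)(t)=\sum_{j=1}^l\int_0^t
\Bigl(\int_0^{t-\tau}P(s)\mathcal B_j(\tau)\,ds\Bigr)\mathfrak u_j(\tau)\,d\tau .
$$
The operators in parentheses are compact for almost every $\tau$, by
Lemma~\ref{lem:ops}(c). By Lemma~\ref{lem:cited}(a) and the Arzel\`a--Ascoli theorem,
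$\Upsilon U_{ad}$ is relatively compact. Hence $\Upsilon$ maps weakly convergent
sequences in $U_{ad}$ to norm convergent ones.

We may assume that $\inf\mathcal J<\infty$. Take a minimizing sequence
$(u^n,\mathfrak u^n)$ with $\mathfrak u^n\rightharpoonup\mathfrak u\in U_{ad}$.
Then $u^n-\mathcal Pu^n-\Upsilon\mathfrak u\to0$. By Lemma~\ref{lem:fixed}, along a
subsequence $u^n\to u$ in $\Omega$, and $(u,\mathfrak u)$ is admissible.

The lower semicontinuity step is classical (cf.\ \cite{Balder}); we include the argument.
Put $i_n(t)=\mathcal I(t,u^n(t),\mathfrak u^n(t))$. By Mazur's lemma there are convex
combinations $\bar{\mathfrak u}^n$ of $\{\mathfrak u^m:m\ge n\}$ converging to
$\mathfrak u$ almost everywhere. Let $\bar\imath_n$ be the same combinations of the $i_m$.
Fix $t$ outside a null set, and let $\mathcal A$ be a continuous real affine minorant of
$\mathcal I(t,u(t),\cdot)$. Every subsequence of $(\mathfrak u^n(t))$ has a weakly
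convergent subsequence, so ($F_4$) gives
$\liminf_n[i_n(t)-\mathcal A(\mathfrak u^n(t))]\ge0$.
Therefore $\liminf_n\bar\imath_n(t)\ge\mathcal A(\mathfrak u(t))$.
Taking the supremum over $\mathcal A$ gives
$\liminf_n\bar\imath_n(t)\ge\mathcal I(t,u(t),\mathfrak u(t))$.
By Fatou's lemma, $\mathcal J(u,\mathfrak u)\le\inf\mathcal J$.

For the converse, suppose that $R(\lambda)\mathcal B_1$, say, is noncompact for some $\lambda$.
Put $\Theta(t)=\int_0^t(t-s)P(s)\mathcal B_1\,ds$. Since $\Theta''=P\mathcal B_1$ in
operator norm on $(0,a)$, Lemma~\ref{lem:ops}(c) shows that $\Theta(t_0)$ is noncompact
for some $t_0\in(0,a)$. By reflexivity of $Z$ and norm continuity of $\Theta$, there are
a weakly null sequence $(z_n)$ in the unit ball of $Z$, a number $c>0$ and an open
interval $I\subset J$ containing $t_0$ such that $\|\Theta(t)z_n\|\ge c$ for all $t\in I$
and all $n$.

Let $\omega(t)$ be the closed unit ball. Take functionals $\zeta_i$ of norm one that
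separate the points of $Z^l$, and put
$$
\mathcal I(t,v,z)=\mathbf 1_I(t)\bigl(c-\|v-x(t)\|\bigr)_++\sum_{i\ge1}2^{-i}|\zeta_i(z)| .
$$
This integrand satisfies ($F_4$). The constant control $(z_n,0,\ldots,0)$ has state
$x+\Theta(\cdot)z_n$, and its cost tends to $0$. A pair of cost $0$ would have
$\mathfrak u=0$ and hence $u=x$, but that pair costs $c|I|>0$.
\end{proof}

\section{An example}
\label{sec:5}

Let $X=Y=L^2(0,\pi)$, $Lw=w-w''$ and $Ew=w''$, both with domain $H^2\cap H_0^1$.
On the functions $\sin nx$ these operators have the eigenvalues $1+n^2$ and $-n^2$,
as in the example of \cite{DT}. Equation \eqref{eq:1} becomes
$$
{}^{C}D_t^\alpha[u-u_{xx}]=u_{xx}+f(t,u),\qquad u(t,0)=u(t,\pi)=0 .
$$
The operator $EL^{-1}$ is bounded, so its semigroup is not compact.
Take $V=D(L^{\sigma/2})$ and $M=L^\nu$, where $0\le\sigma\le2$ and $\nu\ge1-\sigma/2$.
With $a_n=n^2/(1+n^2)$, the eigenvalues of $R(\lambda)$ and $R(\lambda)LM^{-1}$ are
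$$
\frac{(1+n^2)^{-1}}{\lambda+a_n}\qquad\text{and}\qquad\frac{(1+n^2)^{-\nu}}{\lambda+a_n}.
$$
For $|\lambda|>2$ we have $|\lambda|/2\le|\lambda+a_n|\le2|\lambda|$.
So ($H_1$)--($H_2$) hold with $q=0$ for every $0<\alpha<1$. Moreover, $R(\lambda)$ is
compact exactly when $\sigma<2$, and $R(\lambda)LM^{-1}$ is compact exactly when $\nu>0$.

First let $\sigma=\nu=1$, so that $V=H_0^1$. Let $f(t,u)=F(t,\cdot,u,u_x)$, where $F$ is
continuous and grows at most linearly in its last two arguments; an instance is
$|u_x|^{1/2}$. Theorem~\ref{thm:main} gives a mild solution on $J$ for every $h$
satisfying ($F_2$). Theorem~\ref{thm:control} gives an optimal pair for the cost
$\mathcal I=\|u\|^2+\sum_j\|\mathfrak u_j\|^2$.

Now let $\sigma=2$ and $\nu=1$, so that $f$ may depend on $u_{xx}$.
Both $L^{-1}$ and $M^{-1}$ are compact on $L^2$. Nevertheless, by Theorem~\ref{thm:main},
for any data there is a bounded continuous $f:J\times V\to L^2$, not necessarily
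a superposition operator, for which the problem with $h=0$ has no local mild solution.
On the other hand, let $f(t,u)=F(t,\cdot,u,u_x,u_{xx})$ with $F$ continuous and uniformly
Lipschitz in its last three arguments. Then Theorem~\ref{thm:nonlocal} gives a mild
solution for every $h$ satisfying ($F_2$).

Finally let $\sigma=2$ and $\nu=0$. By Theorem~\ref{thm:nonlocal}, existence now fails
even for $f=0$ and a suitable bounded Lipschitz function $h$ of a single value $u(t_0)$.

\end{document}
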